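\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Real}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\BW}{\textsc{BallWalk}}
\allowdisplaybreaks

\title{Sharp Mixing Rates for the Ball Walk\\ and Regularity of Incompressible Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the mixing time of the \BW{} on a measure-preserving image of a convex set depends on the accuracy $\epsilon$ and the warmness $M$. For flows of Lipschitz vector fields that are incompressible on all of $\Real^n$, the optimal exponent of $M/\epsilon$ is $2/3$, throughout the range $M/\epsilon\le e^{n/6}$. It is $2$ for biLipschitz mappings that preserve measure only on the set, and $0$ for flows with a H\"older continuous derivative. A random radius makes the dependence polylogarithmic in all three cases. If the mapping is only Lipschitz, polynomial mixing can fail, contrary to an earlier claim.
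\end{abstract}

\section{Introduction}

Random walks are the standard tool for sampling from a convex set in high dimension. We study them on a set $\Omega'=g(\Omega)$, where $\Omega\subset\Real^n$ is convex and $g$ preserves measure. \citet{ABGM} introduced this model to analyze \textsc{Hit-and-Run} under a curvature condition. \citet{AY} proposed to obtain $g$ from an incompressible flow. Theorem~1 of that paper states that, for Lipschitz $g$, the \BW{} reaches accuracy $\epsilon$ in $O(\epsilon^{-2}\log(1/\epsilon))$ steps. The hidden factor is a polynomial in $n$, the diameter, the Lipschitz constant, the ratio of surface area to volume, and the warmness. The rate $\epsilon^{-2}$ also appears in the classical bound for convex sets \citep[Appendix~A]{KVZ} and in the bound of \citet{CDV} for star-shaped sets. In this paper we improve the rate for incompressible flows and prove matching lower bounds.

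From a point $y$, the \BW{} with radius $r$ proposes a uniform point of the ball $B(y,r)$. It moves there if the proposal lies in $\Omega'$, and stays at $y$ otherwise. Write $\sigma_t$ for its law at time $t$ and $\sigma$ for the uniform distribution on $\Omega'$. Fix $M\ge1$ and $0<\epsilon\le1/2$, and put
\[
N=M/\epsilon\;.
\]
Let $T_r$ be the least $t$ such that $d_{tv}(\sigma_t,\sigma)\le\epsilon$ whenever $\sigma_0\le M\sigma$. As in the works above, the radius may depend on $N$, so we study $T=\inf_rT_r$.

Our standing assumption is that $n\ge2$, that $\Omega$ is open and convex with $B(0,1)\subset\Omega\subset B(0,D)$, and that $g:\Omega\to\Omega'$ is a bijection with
\begin{equation}\label{eq:A}
|x-x'|/L\le|g(x)-g(x')|\le L|x-x'|\,,\qquad \vol(g(A))=\vol(A)
\end{equation}
for all $x,x'\in\Omega$ and all measurable $A\subset\Omega$. Let $\mu$ be uniform on $\Omega$, and let $\kappa\ge1$ satisfy
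\[
\Var_\mu U\le\kappa^2\int|\nabla U|^2d\mu\quad\text{for all Lipschitz }U\,,\qquad\int|x|^2d\mu\le n\kappa^2\;.
\]
One can always take $\kappa=D$ \citep{PW}, and $\kappa=O(1)$ if $\Omega$ is isotropic \citep{BKL}. Set $K=L^2\kappa$ and $\Gamma=8nL^2D$. Below, $C$ and $c$ are positive universal constants, and $\tilde O$ hides a universal power of $\log(nKN)$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] We have $T=\tilde O(n^2K^2N^2)$.
\item[(ii)] If $g$ extends to a bijection of $\Real^n$ that satisfies \eqref{eq:A} on all of $\Real^n$, then
\[
T=\tilde O\big(n^2K^2\,(Q^{2/3}+e^{-n/4}Q^2)\big)\,,\qquad Q=K^2N\;.
\]
In particular, $T=\tilde O(n^2K^6N^{2/3})$ when $N\le e^{n/6}$.
\item[(iii)] If $g$ is $C^1$ and $\|\nabla g(x)-\nabla g(x')\|\le S|x-x'|^\gamma$ on $\Omega$, with $S\ge1$ and $0<\gamma\le1$, then
\[
T\le(S\Gamma)^{C/\gamma}\,\log^9(5N)\,\exp\sqrt{2\log\Gamma\,\log N}\;.
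\]
\item[(iv)] If at every step the radius is drawn uniformly from a suitable fixed list of $O(\log(nKN))$ values, then the walk mixes in $\tilde O(n^2K^2)$ steps.
\end{enumerate}
\end{thm}

Part~(ii) covers flows of Lipschitz vector fields that are divergence-free on $\Real^n$. Part~(iii) covers the $C^{1,\gamma}$ fields that \citet{AY} obtains from Laplace's equation (see Section~\ref{sec:maps}). The dependence on $N$ in (i)--(iii) is optimal, including the constant $2$ under the square root.

\begin{thm}\label{thm:lower}
Let $n$ be sufficiently large, $M\ge2$ and $\epsilon\le1/8$.
\begin{enumerate}
\item[(i)] If $C\le N\le2^n$, there is an instance of \eqref{eq:A} with $L,D\le n^C$ and $T\ge N^2/n^C$.
\item[(ii)] If $C\le N\le2^n$, there is an instance of Theorem~\ref{thm:main}(ii) with $L,D\le n^C$ and $T\ge c\,(N/\log N)^{2/3}$.
\item[(iii)] For each fixed $a\ge1$ there is an instance with $g$ the identity and $D=2n^a$ such that, for $N=16n^{an^2/2}$ and $n\to\infty$,
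\[
T\ge\exp\sqrt{\big(\tfrac{2a}{a+1}-o(1)\big)\log\Gamma\,\log N}\;.
\]
\end{enumerate}
\end{thm}

Theorem~1 of \citet{AY} does not assume the lower bound in \eqref{eq:A}, although the flows in that paper satisfy it. Its proof sketch derives an isoperimetric inequality and omits the passage to conductance. That passage is not valid in general, and the next result shows that the theorem is false as stated.

\begin{thm}\label{thm:counter}
Let $n=k^2+k+1$ with $k$ large. There are a box $\Omega\subset\Real^n$ of diameter at most $n$ and a $4$-Lipschitz $C^\infty$ diffeomorphism $g$ of $\Real^n$, with $\det\nabla g=1$, such that the following holds. Both $\Omega$ and $\Omega'=g(\Omega)$ have ratio of surface area to volume at most $Cn^4$, and for $M=2$ and $\epsilon=1/16$ we have $T\ge2^k/(16n^2)$.
\end{thm}

The best previous guarantee that we know for non-convex sets is due to \citet{VW}. They analyze the \textsc{In-and-Out} algorithm under a Poincar\'e inequality and a volume growth condition. For the sets of Theorem~\ref{thm:main}(ii), their result gives $\tilde O(n^3K^2M)$ membership queries, with error measured in R\'enyi divergence. For total variation error, Theorem~\ref{thm:main}(iv) saves a factor $nM$ up to logarithms, and it needs no volume growth condition. \citet{DLM} determine the spectral gap of the \BW{} on a fixed Lipschitz domain as $r\to0$, with constants that depend on the domain. On convex sets, bounds of order $n^2$ with polylogarithmic dependence on $N$ are known for \textsc{Hit-and-Run} \citep{KV,Zhang}.

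We now outline the proof of Theorem~\ref{thm:main}. We establish a weak Poincar\'e inequality for the walk, in the sense of \citet{RW} and \citet{ALPW}. The test function is first averaged locally, as in the smoothing method of \citet{AP}. The boundary layer is then handled by dilating $\Omega$, as in the improved Poincar\'e inequality of \citet{KV}. Dyadic step sizes near the boundary were used for convex sets by \citet{NRS} and \citet{Zhang}. These steps reduce the problem to estimating the measure of the points that accept with probability at most $s$. The two estimates of this measure in Section~\ref{sec:local} are the main new ingredients. In case (ii) the measure is of order $rs$, while the walk needs about $r^{-2}+s^{-1}$ steps. Taking $s\approx r^2$ and $rs\approx1/N$ gives the exponent $2/3$. In case (iii) the measure is of order $r^k$ when $s=\Gamma^{-k}$, for every $k$. We make no attempt to optimize the powers of $K$ or of the logarithms.

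\subsection{Notation}

Let $b_r$ be the uniform density on $B(0,r)$. The \emph{local conductance} $\ell_r=b_r*1_{\Omega'}$ is the acceptance probability. We write $r^-=(1-1/n)r$ and $d(y)=\dist(y,\Real^n\setminus\Omega')$. The transition operator $P_rf=b_r*(f1_{\Omega'})+(1-\ell_r)f$ is self-adjoint on $L^2(\sigma)$, with Dirichlet form
\[
\cE_r(f)=\langle f,(I-P_r)f\rangle_\sigma=\frac12\int\!\!\int_{\Omega'}(f(z)-f(y))^2\,b_r(z-y)\,dz\,d\sigma(y)\;.
\]
For a random radius, $P$ and $\cE$ denote the averages of $P_r$ and $\cE_r$. Brackets without a subscript refer to Lebesgue measure.

We use two standard facts. First, for $q\ge2$ a standard Gaussian variable has $L^q$ norm at most $\sqrt q$. Hence a coordinate of a uniform point of the unit sphere or ball has $L^q$ norm at most $\sqrt{q/n}$. Second, by \eqref{eq:A} and invariance of domain, $\Omega'$ is open and
\begin{equation}\label{eq:balls}
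B(x,\rho)\subset\Omega\quad\Longrightarrow\quad B(g(x),\rho/L)\subset\Omega'\;.
\end{equation}
Finally, put $\Omega_\tau=(1-\tau)\Omega$. By convexity, $B(x,\tau)\subset\Omega$ for $x\in\Omega_\tau$.

\section{Local Conductance}\label{sec:local}

The first estimate holds for any bounded open set $\Omega'$. Part (b) uses a frequency splitting of the kind applied by \citet{Bourgain} to distances in sets of positive density.

\begin{lem}\label{lem:rough}
Let $q\ge3$ and $w\ge6qr/\sqrt n$, and let $Z=\{y\in\Real^n:\dist(y,\partial\Omega')\le2w\}$. Then
\begin{enumerate}
\item[(a)] $\sigma(d\ge w,\ \ell_r\le1/2)\le2e^{-q}$;
\item[(b)] $\sigma(\ell_r\le s)\le C(s+e^{-n/7})\vol(Z)/\vol(\Omega')+2e^{-q}$ for $e^{-q}\le s\le1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi$ be Lipschitz with compact support, and let $\xi$ be a rotation-invariant random vector. Integrating $\nabla\phi$ along segments and using Jensen's inequality gives
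\begin{equation}\label{eq:shift}
\E\|\phi(\cdot+\xi)-\phi\|_q^q\le\E|\xi_1|^q\;\|\nabla\phi\|_q^q\;.
\end{equation}
Take $\phi=d$ and $\xi$ uniform in $B(0,r)$. A rejected proposal has $d=0$, so
\[
w^q\int_{\{d\ge w\}}(1-\ell_r)\,dy\le\big(r\sqrt{q/n}\big)^q\vol(\Omega')\le(w/e)^q\vol(\Omega')\;.
\]
This proves (a).

For (b) it remains to bound the volume of $A=\{y\in\Omega':d(y)<w,\ \ell_r(y)\le s\}$. We may assume that $\vol(A)\ge e^{-q}\vol(Z)$. Let $G$ be the centered Gaussian density with covariance $(qr^2/n)I$. Let $\phi=\min\{1,(2-\dist(\cdot,\partial\Omega')/w)_+\}$, which equals $1$ on $A$ and vanishes outside $Z$. By \eqref{eq:shift}, $\|G*\phi-\phi\|_q\le\vol(Z)^{1/q}/6$. H\"older's inequality now gives
\[
\langle G*1_A,\phi\rangle\ge\vol(A)-\tfrac16\vol(A)^{1-1/q}\vol(Z)^{1/q}\ge\tfrac12\vol(A)\,,
\]
and therefore
\begin{equation}\label{eq:low}
\|G*1_A\|_2^2\ge\frac{\vol(A)^2}{4\vol(Z)}\;.
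\end{equation}

The Fourier transform of $b_r$ is $\hat b_r(\zeta)=\nu!\,(2/t)^\nu J_\nu(t)$, where $\nu=n/2$ and $t=r|\zeta|$. The Bessel function $J_\nu$ is positive on $(0,\nu]$ and satisfies $|J_\nu|\le1$ \citep{Watson}. By Stirling's formula, $\hat b_r\ge-C\sqrt\nu\,(2/e)^\nu\ge-Ce^{-n/7}$ everywhere. If $t\le\sqrt n$, then $\cos x\ge1-x^2/2$ gives $\hat b_r\ge1/2$. If $t>\sqrt n$, then $\hat G^2\le e^{-q}$. Thus
\[
\hat b_r\ge\tfrac12\hat G^2-e^{-q}-Ce^{-n/7}\;.
\]
By the definition of $A$, Plancherel's theorem and \eqref{eq:low},
\[
s\vol(A)\ge\langle1_A,b_r*1_A\rangle\ge\frac{\vol(A)^2}{8\vol(Z)}-(e^{-q}+Ce^{-n/7})\vol(A)\;.
\]
Rearranging proves (b).
\end{proof}

For smooth $g$ we show that most points are obstructed in only a few directions. We use the fact that $\Omega$ has an $n$-self-concordant barrier $\Psi$ \citep{LY}. This is a $C^3$ function on $\Omega$ with positive definite Hessian $\Psi''$. For all $x,x'\in\Omega$ it satisfies \citep[Theorems 4.1.5 and 4.2.4]{Nesterov}
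\begin{equation}\label{eq:barrier}
\{x+h:h^\top\Psi''(x)h<1\}\subset\Omega\,,\qquad\nabla\Psi(x)\cdot(x'-x)\le n\;.
\end{equation}

\begin{lem}\label{lem:smooth}
In the setting of Theorem~\ref{thm:main}(iii), let $r\le(S\Gamma^2)^{-1/\gamma}$. Then $\sigma(\ell_r\le\Gamma^{-k})\le6(\Gamma^3r)^k$ for every integer $k\ge1$.
\end{lem}

\begin{proof}
Put $\theta=r/(2nLD)$. Let $Z$ be the set of $x\in\Omega_\theta$ at which $\Psi''(x)$ has at least $k$ eigenvalues larger than $(2Lr)^{-2}$. By \eqref{eq:barrier}, $|\nabla\Psi|\le n/\theta$ on $\Omega_\theta$. So the injective map $x\mapsto x+(\theta/n^2)\nabla\Psi(x)$ sends $\Omega_\theta$ into $(1+1/n)\Omega$. Its Jacobian determinant on $Z$ is at least $(\theta/(4n^2L^2r^2))^k$. Hence
\[
\mu(Z)\le e\,(8n^3L^3Dr)^k\le e\,(\Gamma^3r)^k\;.
\]
Since $(1-\theta)^{-n}\le2$, it suffices to prove that $\ell_r(g(x))>\Gamma^{-k}$ whenever $x\in\Omega$ and $x'=(1-\theta)x\notin Z$.

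For such $x$, \eqref{eq:barrier} gives a subspace $E$ of codimension less than $k$ with $x'+(E\cap B(0,2Lr))\subset\Omega$. Also $B(x',\theta)\subset\Omega$. Let $h\in E$ with $|h|<Lr$. Convexity gives $B(x'+h,\theta/2)\subset\Omega$, so $B(g(x'+h),2r/\Gamma)\subset\Omega'$ by \eqref{eq:balls}. Moreover,
\[
|g(x'+h)-g(x')-\nabla g(x')h|\le S(Lr)^{1+\gamma}\le r/\Gamma\;.
\]
Since $\|\nabla g(x')^{-1}\|\le L$, it follows that $g(x')+\xi\in\Omega'$ whenever $|\xi|<r$ and the component $\xi^\perp$ orthogonal to $\nabla g(x')E$ is shorter than $r/\Gamma$.

Let $\xi$ be uniform in $B(0,r-r/(2n))$. The density of $\xi^\perp$ is radially non-increasing and supported in a ball of radius $r$ and dimension less than $k$. So $|\xi^\perp|<r/\Gamma$ with probability at least $\Gamma^{1-k}$. Finally, $|g(x)-g(x')|\le r/(2n)$. Thus $B(g(x'),r-r/(2n))$ lies in $B(g(x),r)$, and it has at least half the volume. We get $\ell_r(g(x))\ge\Gamma^{1-k}/2>\Gamma^{-k}$.
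\end{proof}

\section{Weak Poincar\'e Inequalities and Mixing Rates}

A direct $L^2$ argument would need an additive error of order $N^{-2}$ in the next lemma, and this would double our exponents. We work in $L^p$ with $p$ close to $1$ instead, using an inequality of Stroock--Varopoulos type.

\begin{lem}\label{lem:mix}
Consider the \BW{} with a fixed or random radius. Suppose that $\alpha\ge1$ and
\[
\Var_\sigma f\le\alpha\,\cE(f)+\frac1{5N}\qquad\text{whenever }|f|\le1\;.
\]
If $\sigma_0\le M\sigma$, then $d_{tv}(\sigma_t,\sigma)\le\epsilon$ for all $t\ge6\alpha\log^2(5N)$.
\end{lem}

\begin{proof}
A one-dimensional marginal of $b_r$ is a mixture of uniform laws on symmetric intervals. So $\hat b_r\ge\min_x(\sin x)/x\ge-1/3$. Therefore $P\succeq-\frac13I$, and $I-P^2\succeq\frac23(I-P)$.

Put $\beta=1/(5N)$ and $p=1+1/\log(5N)\in(1,2]$, and write $y^{[a]}=\operatorname{sign}(y)|y|^a$. For all real $y$ and $m$,
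\begin{equation}\label{eq:breg}
|y|^p-|m|^p-pm^{[p-1]}(y-m)\ge\tfrac{p-1}2\big(y^{[p/2]}-m^{[p/2]}\big)^2\;.
\end{equation}
By homogeneity it suffices to check this for $m=1$. For $y\ge0$ it holds even with constant $p-1$, because $(2-p)y^p+2(p-1)y^{p/2}\ge py$ by the AM--GM inequality. For $y<0$ the left side is at least $(p-1)(|y|^p+1)$, which is enough.

Let $f_t=d\sigma_t/d\sigma-1$. Then $f_{t+1}=Pf_t$ and $|f_t|\le M$. Put $A_t=\E_\sigma|f_t|^p$ and $G=f_t^{[p/2]}$. We claim that $\Var_\sigma G\ge A_t/2$. By symmetry assume $\E_\sigma G\ge0$. Since $f_t$ has mean zero,
\[
\Var_\sigma G\ge\E_\sigma(f_t)_-^p\ge\big(\E_\sigma(f_t)_-\big)^p=\big(\E_\sigma(f_t)_+\big)^p\ge\big(\E_\sigma(f_t)_+^{p/2}\big)^2\ge(\E_\sigma G)^2\,,
\]
which proves the claim. Now average \eqref{eq:breg} over one stationary step from $z$ to $z'$, with $y=f_t(z')$ and $m=Pf_t(z)$. This gives
\[
A_t-A_{t+1}\ge\tfrac{p-1}2\langle G,(I-P^2)G\rangle_\sigma\ge\tfrac{p-1}3\cE(G)\ge\tfrac{p-1}{6\alpha}\,(A_t-2\beta M^p)\;.
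\]
So $A_t\le3\beta M^p$ for $t\ge6\alpha\log^2(5N)$. Then $d_{tv}(\sigma_t,\sigma)\le\frac12A_t^{1/p}\le\frac{3e}2\beta M\le\epsilon$.
\end{proof}

Next we approximate a test function by a Lipschitz one.

\begin{lem}\label{lem:avg}
Let $|f|\le1$, $r>0$ and $q\ge3$. There are a Lipschitz function $u:\Real^n\to[-1,1]$ and a function $W:\Omega'\to[0,1]$ such that, almost everywhere on $\Omega'$,
\[
(f-u)^2\le4W\,,\qquad|\nabla u|^2\le e^2q^3nr^{-2}\,W\;.
\]
Moreover, for measurable $A\subset\Omega'$ and $s\ge4e^{-q}$,
\[
\int_AW\,d\sigma\le\frac{8\,\cE_r(f)}s+\sigma\big(A\cap\{\ell_{r^-}\le s\}\big)\;.
\]
\end{lem}

\begin{proof}
Let $\psi(z)=\min\{1,n(1-|z|/r)_+\}$ and $\chi=\psi^qb_r$. Define
\[
a=\chi*1_{\Omega'}\,,\qquad u=\frac{\chi*(f1_{\Omega'})}{\max\{a,e^{-q}\}}\,,\qquad\eta(y)=\int_{\Omega'}(f(z)-f(y))^2b_r(z-y)\,dz\;.
\]
Set $W=\min\{1,\eta/a\}$ where $a>e^{-q}$, and $W=1$ elsewhere. Since $\psi=1$ on $B(0,r^-)$, we have $a\ge(1-1/n)^n\ell_{r^-}\ge\ell_{r^-}/4$. Together with $\int\eta\,d\sigma=2\cE_r(f)$, this gives the last assertion.

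For a unit vector $\theta$ we have $|\partial_\theta\chi(z)|\le(qn/r)\,\psi(z)^{q-1}b_r(z)\,|\theta\cdot z|/|z|$. H\"older's inequality with exponents $2$, $2q/(q-2)$ and $q$ shows that, for bounded $\phi$,
\begin{equation}\label{eq:holder}
\Big|\int_{\Omega'}\phi(z)\nabla\chi(y-z)\,dz\Big|\le\frac{q^{3/2}\sqrt n}r\Big(\int_{\Omega'}\phi(z)^2\chi(y-z)\,dz\Big)^{1/2}a(y)^{1/2-1/q}\;.
\end{equation}

Suppose $a(y)>e^{-q}$. Then $u(y)$ is the mean of $f$ under the density $\chi(y-\cdot)/a(y)$ on $\Omega'$. The corresponding variance $V$ satisfies $V\le1$ and $V+(f(y)-u(y))^2\le\eta(y)/a(y)$. Also, $a(y)\nabla u(y)$ is the integral on the left of \eqref{eq:holder} with $\phi=f-u(y)$. Since $a(y)^{-1/q}\le e$, both pointwise bounds follow.

Almost everywhere on $\{a\le e^{-q}\}$, the gradient $\nabla u$ is $e^q$ times the same integral with $\phi=f$. The gradient bound follows from $e^qa^{1-1/q}\le e$, and $(f-u)^2\le4$ is trivial.
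\end{proof}

The following inequality is used for all four parts of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:wpi}
Let $q\ge3$, $0<\delta\le1/(2n)$ and $4e^{-q}\le s\le1/2$, and let $J\ge1$ be an integer. Put
\[
\delta_j=2^{1-j}\delta\,,\qquad r_j=\frac{\delta_j\sqrt n}{6qL}\,,\qquad\cE=\frac1J\sum_{j=1}^J\cE_{r_j}\,,\qquad\pi_s=\sigma(\ell_{r_J^-}\le s)\;.
\]
Then, whenever $|f|\le1$,
\begin{align}
\Var_\sigma f&\le Cq^5K^2\delta^{-2}\big(\cE_{r_1}(f)+e^{-q}\big)+4n\delta\,,\label{eq:wpi1}\\
\Var_\sigma f&\le CJ^2q^7K^2\Big[\Big(\delta^{-2}+\frac ns\Big)\cE(f)+n\pi_s+\delta^{-2}e^{-q}\Big]\;.\label{eq:wpi2}
\end{align}
\end{lem}

\begin{proof}
Let $F=f\circ g$. Apply Lemma~\ref{lem:avg} with radius $r_j$, and put $U_j=u\circ g$ and $W_j=W\circ g$. Almost everywhere on $\Omega$,
\begin{equation}\label{eq:pull}
(F-U_j)^2\le4W_j\,,\qquad|\nabla U_j|^2\le Cq^5L^4\delta_j^{-2}W_j\;.
\end{equation}
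By \eqref{eq:balls}, $d\ge\delta_j/L=6qr_j/\sqrt n$ on $g(\Omega_{\delta_j})$. So Lemma~\ref{lem:avg} and Lemma~\ref{lem:rough}(a), applied with radius $r_j^-$, give
\begin{equation}\label{eq:W}
\int_{\Omega_{\delta_j}}W_j\,d\mu\le16\,\cE_{r_j}(f)+2e^{-q}\,,\qquad\int_\Omega W_J\,d\mu\le\frac{8\,\cE_{r_J}(f)}s+\pi_s\;.
\end{equation}

Let $\|\cdot\|_{(\tau)}$ be the $L^2$ norm for the uniform probability measure on $\Omega_\tau$. For $\tau\le1/(2n)$ this measure is at most $2\mu$. Let $m\in[-1,1]$ be the mean of $U_1$ on $\Omega_\delta$. The Poincar\'e inequality on $\Omega_\delta$, with \eqref{eq:pull} and \eqref{eq:W}, gives
\begin{equation}\label{eq:core}
\|F-m\|_{(\delta)}^2\le Cq^5K^2\delta^{-2}\big(\cE_{r_1}(f)+e^{-q}\big)\;.
\end{equation}
Since $\mu(\Omega\setminus\Omega_\delta)\le n\delta$, this proves \eqref{eq:wpi1}.

Let $0\le\tau'<\tau\le1/(2n)$. Differentiating $U_j((1-t)x)$ in $t$ and applying Minkowski's inequality, we get
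\[
\|U_j-m\|_{(\tau')}\le\|U_j-m\|_{(\tau)}+2\tau\Big(\int_{\Omega_{\tau'}}|x|^2|\nabla U_j|^2d\mu\Big)^{1/2}\,,
\]
where we used $(1-\tau)^{-n-2}\le4$. Since $\mu$ is log-concave, $\mu(|x|>t\kappa\sqrt n)\le e^{1-t}$ for $t>1$ \citep[Lemma~5.17]{LV}. As $W_j\le1$, this implies
\[
\int_{\Omega_{\tau'}}|x|^2W_j\,d\mu\le Cq^2n\kappa^2\Big(\int_{\Omega_{\tau'}}W_j\,d\mu+e^{-q}\Big)\;.
\]
If $\tau\le2\delta_j$, these two inequalities and \eqref{eq:pull} yield
\[
\|F-m\|_{(\tau')}\le\|F-m\|_{(\tau)}+\Big[Cq^7nK^2\Big(\int_{\Omega_{\tau'}}W_j\,d\mu+e^{-q}\Big)\Big]^{1/2}\;.
\]
Use this with $(\tau,\tau')=(\delta_{j-1},\delta_j)$ for $j=2,\dots,J$, and then with $(\tau,\tau')=(\delta_J,0)$ and $j=J$. This bounds $\|F-m\|_{(0)}$ by a sum of $J+1$ terms, each controlled by \eqref{eq:W} or \eqref{eq:core}. Since $\Var_\sigma f\le\|F-m\|_{(0)}^2$ and $n\le\delta^{-2}$, the Cauchy--Schwarz inequality gives \eqref{eq:wpi2}.
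\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we choose the parameters of Lemma~\ref{lem:wpi} so that the terms not containing $\cE$ sum to at most $1/(5N)$. We then apply Lemma~\ref{lem:mix}, with $\alpha$ the coefficient of $\cE$. The universal constant $C_1$ is chosen last and is large. It ensures that $s\ge4e^{-q}$ and that the terms containing $e^{-q}$ contribute at most $1/(10N)$. In (i)--(iii) we take $J=1$, so the radius is fixed.

(i) Use \eqref{eq:wpi1} with $n\delta=1/(40N)$ and $q=C_1\log(nKN)$.

(ii) For a small universal constant $c_1$, take
\[
q=C_1\log(nQ)\,,\qquad n\delta=c_1q^{-7}\min\{Q^{-1/3},\,e^{n/8}/Q\}\,,\qquad s=n\delta^2\;.
\]
Apply Lemma~\ref{lem:rough}(b) with radius $r_1^-$ and $w=\delta/L$. The set $g^{-1}(Z)$ lies within distance $2\delta$ of $\partial\Omega$. Since $g$ preserves measure on all of $\Real^n$,
\[
\vol(Z)/\vol(\Omega')\le(1+2\delta)^n-(1-2\delta)^n\le4en\delta\;.
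\]
Therefore
\[
n\pi_s\le C(n\delta)^3+Cn\delta\,e^{-n/8}+2ne^{-q}\le\frac{Cc_1}{q^7K^2N}+2ne^{-q}\;.
\]
For small $c_1$, the additive error in \eqref{eq:wpi2} is as required. We get $\alpha\le Cq^7K^2\delta^{-2}\le Cq^{21}n^2K^2(Q^{2/3}+e^{-n/4}Q^2)$. If $N\le e^{n/6}$, then $e^{-n/4}N^2\le N^{2/3}$, which gives the last claim.

(iii) Take $\kappa=D$, so that $nK^2\le\Gamma^3$. Put $\lambda=(\frac12\log\Gamma\log N)^{1/2}$, and note that $e^{2\lambda}\le\Gamma N$. For a large universal integer $C_0$, take
\[
q=\frac{C_1}\gamma\log(S\Gamma N)\,,\quad r_1=\frac{e^{-\lambda}}{q\,(S\Gamma^4)^{1/\gamma}}\,,\quad k=\Big\lceil\frac{\log N}\lambda\Big\rceil+C_0\,,\quad s=\Gamma^{-k}\;.
\]
Then $\delta=6qLr_1/\sqrt n\le1/(2n)$, and
\[
\delta^{-2}\le n(S\Gamma^4)^{2/\gamma}e^{2\lambda}\,,\qquad1/s\le\Gamma^{C_0+1}e^{2\lambda}\;.
\]
Lemma~\ref{lem:smooth} gives $\pi_s\le6(e^{-\lambda}/(q\Gamma))^k\le6(q\Gamma)^{-C_0}/N$. For large $C_0$, the additive error in \eqref{eq:wpi2} is as required. We get $\alpha\le(S\Gamma)^{C/\gamma}\log^7(5N)\,e^{2\lambda}$.

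(iv) Take $\delta=1/(2n)$, $s=1/2$ and $J=q=\lceil C_1\log(nKN)\rceil$. By Lemma~\ref{lem:rough}(a),
\[
\pi_s\le\mu(\Omega\setminus\Omega_{\delta_J})+2e^{-q}\le3\cdot2^{-q}\;.
\]
So \eqref{eq:wpi2} has the required additive error, and $\alpha\le Cq^9n^2K^2$.
\end{proof}

\section{Measure-Preserving Mappings and Lower Bounds}\label{sec:maps}

We first relate our hypotheses to flows. Let $v(t,\cdot)$ be $L_0$-Lipschitz on $\Real^n$ for $0\le t\le1$, let $\Phi$ be its flow, and put $g=\Phi(1,\cdot)$. If $v(t,\cdot)$ is divergence-free on $\Phi(t,\Omega)$, then \eqref{eq:A} holds with $L=e^{L_0}$ \citep[Section~2]{AY}. If it is divergence-free on $\Real^n$, then Theorem~\ref{thm:main}(ii) applies. In either case, suppose that $\nabla v(t,\cdot)$ is also $\gamma$-H\"older on $\Phi(t,\Omega)$ with constant $S_0$. Gr\"onwall's inequality for $\partial_t\nabla\Phi=\nabla v\,\nabla\Phi$ then shows that Theorem~\ref{thm:main}(iii) applies with $S=\max\{1,S_0e^{2L_0}\}$.

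The lower bounds rest on a standard test function argument.

\begin{lem}\label{lem:test}
Let $M\ge2$ and $\epsilon\le1/8$. Suppose that $f=1$ on a set $A$ with $\sigma(A)\ge16/N$, and that $\sigma(f=0)\ge1/2$. Then $T_r\ge\sigma(A)/(8\cE_r(f))$. In particular, if $16/N\le\sigma(A)\le1/2$ and $\ell_r\le p$ on $A$, then $T_r\ge1/(8p)$.
\end{lem}

\begin{proof}
For the stationary walk, $\E(f(X_t)-f(X_0))^2=2\langle f,(I-P_r^t)f\rangle_\sigma\le2t\cE_r(f)$. Let $t\le\sigma(A)/(8\cE_r(f))$. Then the walk started from $\sigma(\cdot\mid A)$ lies in $\{f=0\}$ at time $t$ with probability at most $1/4$. The law $\sigma_0=(1-8\epsilon)\sigma+8\epsilon\,\sigma(\cdot\mid A)$ satisfies $\sigma_0\le(1+M/2)\sigma\le M\sigma$, and it gives $d_{tv}(\sigma_t,\sigma)\ge2\epsilon$. For the last claim take $f=1_A$.
\end{proof}

The first two examples start from a cube of side $1$. Scaling and translating it to contain $B(0,1)$ changes neither $L$ nor $T$. We use three observations, for $n\ge4$ and $N\ge64$.
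\begin{enumerate}
\item[(O1)] If $r>n$, then $\ell_r\le1/\vol(B(0,n))\le4^{-n}$. So $T_r\ge4^n/8$.
\item[(O2)] If the first coordinate of $g^{-1}$ is $L_1$-Lipschitz, then $T_r\ge c/(L_1r)^2$. To see this, let $f$ decrease linearly from $1$ to $0$ as that coordinate goes from $1/4$ to $1/2$.
\item[(O3)] Suppose a set fills at most a fraction $p$ of every cube in a grid of side at most $r/n^2$. Then it fills at most a fraction $ep$ of every ball of radius $r$. Indeed, the cubes that meet the ball lie in the concentric ball of radius $(1+1/n)r$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We cut narrow grooves of all dyadic sizes into one face of the cube and then pull the resulting branches apart. Write points as $(x,t)\in\Real^{n-1}\times\Real$, and let $\Omega=(0,1)^n$. Put $H=32n^2$ and $\eta=1/(16n^2)$. Define
\[
g_1(x,t)=(x,\,t+\phi(x))\,,\qquad\phi(x)=\max_{i<n,\ 1\le j\le2n}H2^{-j}\big(2-\dist(2^jx_i,\mathbb Z)/\eta\big)_+\;.
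\]
The function $\phi$ is $(H/\eta)$-Lipschitz. By a union bound, it vanishes on at least half of $(0,1)^{n-1}$.

Let $\psi$ be the continuous function that equals $\lfloor u\rfloor$ where $\dist(u,\mathbb Z)\ge\eta$ and is linear on the remaining intervals. Put $\psi_j(u)=2^{-j}\psi(2^ju)$ for $j\ge1$, and $\psi_0(u)=u-\min\{1,u_+\}$. Each $\psi_j$ is non-decreasing, and $|\psi_j(u)-u|\le2^{-j}$. For $0\le j\le2n$, set $h_t(u)=u+3\psi_j(u)$ at $t=H2^{-j-1}$. Interpolate linearly in $t$ between these values, and keep $h_t$ constant in $t$ outside their range. Define
\[
g_2(x,t)=(h_t(x_1),\dots,h_t(x_{n-1}),t)\,,\qquad g=g_2\circ g_1\;.
\]
We have $1\le h_t'\le C/\eta$ and $|\partial_th_t|\le C/H$, so $g$ is $n^C$-biLipschitz.

For $j\ge1$, the function $\psi_j$ enters $h_t$ only when $t<H2^{-j}$. At a point of $g_1(\Omega)$ with such $t$, the inequality $\phi(x)<t$ forces $\dist(2^jx_i,\mathbb Z)>\eta$ for all $i$. So $\psi_j'(x_i)=0$ there. Also $\psi_0=0$ on $[0,1]$. Thus $h_t'(x_i)=1$ on $g_1(\Omega)$, and $g$ preserves measure on $\Omega$.

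Let $1\le j\le2n$ and $t\le H2^{-j-1}$. Then $h_t(u+2^{-j})=h_t(u)+2^{2-j}$. So the set $h_t(\{h_t'=1\})$ has period $2^{2-j}$ and density at most $1/4$. Hence $\Omega'\cap\{t\le H2^{-j-1}\}$ fills at most a fraction $4^{1-n}$ of each grid cube of side $2^{2-j}$.

Let $A=\Omega'\cap\{t<32/N\}$, so that $16/N\le\sigma(A)\le1/2$. For $32/N\le r\le n$, let $j$ be the largest integer with $H2^{-j-1}\ge2r$. Then $1\le j\le2n$ and $2^{2-j}\le r/n^2$. Proposals from $A$ have $t\le2r$, so (O3) gives $\ell_r\le e4^{1-n}\le4e/N^2$ on $A$. By Lemma~\ref{lem:test}, $T_r\ge cN^2$. The remaining radii are covered by (O1) and (O2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We cover one face of the cube with fields of steep pyramids, one field for each scale. Let $k$ be the largest integer with $96k2^{3k/2}\le N$. Then $1\le k<n$ and $2^k\ge c(N/\log N)^{2/3}$. Put $b=3n^2$ and
\[
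\rho_j=nb^{-j}\,,\qquad h_j=4k\rho_j\,,\qquad a_j=b^{-j-2}/k\,,\qquad I_j=[j/k,(j+1)/k]\;.
\]
For $0\le j<k$, tile $I_j\times\Real^{k-1}$ by the grid cubes of side $a_j$. On the cube with center $z$, let
\[
\phi(x)=h_j\big(1-2\|x-z\|_\infty/a_j\big)\;.
\]
Set $\phi=0$ elsewhere, and regard $\phi$ as a function of the first $k$ coordinates of $x\in\Real^{n-1}$. It is $n^C$-Lipschitz. On each cube, $\phi>(1-\lambda)h_j$ on a fraction $\lambda^k$ of the volume, for $0\le\lambda\le1$. Take $\Omega=(0,1)^{n-1}\times(-1,0)$ and $g(x,t)=(x,t+\phi(x))$. This mapping is $n^C$-biLipschitz, and it is the time-one flow of the divergence-free field $(0,\phi(x))$.

If $r>n$ or $r\le2^{-k/2}$, then $T_r\ge c2^k$ by (O1), or by (O2) with $L_1=1$. Otherwise $\rho_{j+1}<r\le\rho_j$ for some $0\le j<k$. Let $A$ be the set of $(x,t)\in\Omega'$ with $x_1$ in the middle third of $I_j$ and $t>h_j/2$. Then $\sigma(A)\le1/3$. Counting only the fibers with $\phi>h_j/2+\rho_j$ gives
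\[
\sigma(A)\ge\frac1{3k}\Big(\frac12-\frac1{4k}\Big)^k\min\{1,\rho_j\}\ge\frac{2^{-3k/2}}{6k}\ge\frac{16}N\;.
\]

An accepted proposal $(x',t')$ from $A$ has $\phi(x')>h_j/2-\rho_j$. It also has $x_1'\in I_j$. For $j\ge1$ this is because $r\le1/(3k)$, and for $j=0$ it is because $h_0/2-\rho_0>h_1$. Such points fill at most a fraction $(\frac12+\frac1{4k})^k\le2^{1-k}$ of each grid cube of side $a_j\le r/n^2$. By (O3) and Lemma~\ref{lem:test}, $T_r\ge c2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $H=n^a$ and $\Omega'=\Omega=\{(x,t):0<t<H,\ |x|<3t/H\}$. A translate of this cone lies between $B(0,1)$ and $B(0,2H)$. Put $t_0=H^{1-n/2}$. The tip $A=\{t<t_0\}$ has measure $(t_0/H)^n=16/N$.

If $r\ge t_0$, accepted proposals from $A$ lie in the cylinder $\{0<t<2r,\ |x|<6r/H\}$. So $\ell_r\le n(6/H)^{n-1}$ on $A$. If $r<t_0$, let $f$ decrease linearly from $1$ at $t=4^{-1/n}H$ to $0$ at $t=2^{-1/n}H$. Then $\cE_r(f)\le Cn^2r^2/H^2\le Cn^2H^{-n}$. In both cases Lemma~\ref{lem:test} gives $\log T_r\ge(1-o(1))\,an\log n$, uniformly in $r$. The claim follows because $\log\Gamma\log N=(\frac12+o(1))\,a(a+1)n^2\log^2n$.
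\end{proof}

The last construction mixes the set with its complement at finer and finer scales near a hyperplane. It is inspired by self-similar mixing flows \citep{ACM}. Here each scale uses a new coordinate, so the Lipschitz constants of the successive shears do not multiply.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Write points as $(t,x)$, where $x$ consists of $k$ blocks, each with coordinates $x_0,\dots,x_k$. Put $\rho=1/(14k)$, $H=n^2$ and
\[
\Omega=(-1,1)\times\big((0,\rho)\times(0,1)^k\big)^k\;.
\]
Let $\tau$ be the convolution of $\tau_0=\dist(\cdot,2\mathbb Z)$ with a smooth even probability density supported in $[-\rho,\rho]$. It is $1$-Lipschitz, takes values in $[0,1]$, and equals $\tau_0$ at distance at least $\rho$ from $\mathbb Z$. Let $\eta:\Real\to[0,1]$ be smooth, with $\eta=1$ on $[-1,1]$, $\eta=0$ outside $(-2,2)$, and $|\eta'|\le2$. The mapping $g$ fixes $t$ and acts on each block by
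\[
x_j\mapsto x_j+2^{-j}\,\eta(2^jt/H)\,\tau(2^{j+1}x_{j+1})\quad(0\le j<k)\,,\qquad x_k\mapsto x_k\;.
\]
It is triangular with unit diagonal, so it is a diffeomorphism with determinant $1$. Its derivative in $x$ is $I+U$, where $U$ is superdiagonal and $\|U\|\le2$. The $t$-derivative of its $x$-part has length at most $2\sqrt n/H\le1$. So $g$ is $4$-Lipschitz.

\emph{Surface area.} Let $m$ be the number of indices $0\le j<k$ with $2^j|t|<2H$. At height $t$ we have $U^{m+1}=0$. So on $\overline\Omega$,
\[
\|(\nabla g)^{-1}\|\le C2^m\le C\min\{2^k,H/|t|\}\;.
\]
Since $\det\nabla g=1$, this also bounds the factor by which $g$ stretches $(n-1)$-dimensional area. Its integral over $|t|<1$ is at most $CHk$. Each of the $2(n-1)$ lateral facets of $\Omega$ has the form $(-1,1)\times F$ with $\vol_{n-2}(F)\le7k\vol(\Omega)$. The images of the two end facets have area at most $CH\vol(\Omega)$. In total, $\vol_{n-1}(\partial\Omega')\le CnHk^2\vol(\Omega)\le Cn^4\vol(\Omega')$. The bound for the box $\Omega$ is immediate.

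\emph{Flow across $\{t=0\}$.} Let $A=\Omega'\cap\{t<0\}$, so that $\sigma(A)=1/2=16/N$. By Lemma~\ref{lem:test}, it suffices to show that $\cE_r(1_A)\le H2^{-k}$ for every $r$. Put $\bar r=\min\{r,1\}$, and let $h$ be the indicator of $\Omega'\cap\{|t|\le\bar r\}$. Then
\[
\cE_r(1_A)\le\langle h,b_r*h\rangle/\vol(\Omega')\le\bar r\;.
\]
We may therefore assume that $\bar r>H2^{-k}$. Let $j$ be the least integer with $2^j\bar r\ge H$. Then $1\le j\le k$, and $\eta(2^it/H)=1$ for all $i<j$ and $|t|\le\bar r$.

Let $\zeta$ be a random vector whose $j$th coordinates in the $k$ blocks are independent and uniform on $[0,2^{-j}]$, and whose other coordinates are zero. Let $\nu$ be its law and $\zeta'$ an independent copy. Since $|\zeta-\zeta'|\le r/n$, we have $b_r\le e\,b_{r+r/n}(\cdot+\zeta-\zeta')$. Averaging this inequality gives
\[
\langle h,b_r*h\rangle\le e\,\langle\nu*h,\,b_{r+r/n}*\nu*h\rangle\le e\,\|\nu*h\|_2^2=e\int h(y)\,\E h(y+\zeta-\zeta')\,dy\;.
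\]
It is thus enough to prove the following. For fixed $|t|\le\bar r$ and $x$ uniform in the cross-section of $\Omega$, the point $(t,\tilde x)=g^{-1}(g(t,x)+\zeta-\zeta')$ lies in $\Omega$ with probability at most $2^{-k}$.

The blocks are independent, so consider one of them. Put $v_i=2^ix_i$ and $\Delta_i=2^i(\tilde x_i-x_i)$. The variables $v_1,\dots,v_k$ are independent and uniform modulo $2$. We have $\Delta_i=0$ for $i>j$. The variable $\Delta_j\in[-1,1]$ is independent of $x$ and has density at most $1$. For $1\le i\le j$,
\[
\Delta_{i-1}=\tau(v_i)-\tau(v_i+\Delta_i)\;.
\]
Hence $|\Delta_i|\le1$ and $v_i$ is independent of $\Delta_i$.

Fix $\Delta$ with $\rho<|\Delta|\le1$. The inequality $|\tau_0(v_i)-\tau_0(v_i+\Delta)|\le\rho$ forces $v_i+\Delta/2$ to lie within $\rho/2$ of an integer, which has probability $\rho$. The probability that $\tau$ and $\tau_0$ differ at $v_i$ or at $v_i+\Delta$ is at most $4\rho$. Therefore $\Pr(|\Delta_i|>\rho,\ |\Delta_{i-1}|\le\rho)\le5\rho$, and
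\[
\Pr(|\Delta_0|\le\rho)\le2\rho+5k\rho\le1/2\;.
\]
Membership of $(t,\tilde x)$ in $\Omega$ requires $|\Delta_0|\le\rho$ in all $k$ blocks. This has probability at most $2^{-k}$, so $\cE_r(1_A)\le e2^{-k}\le H2^{-k}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori(2016)]{AY}
Y.~Abbasi-Yadkori. Fast mixing random walks and regularity of incompressible vector fields. arXiv:1611.09252, 2016.

\bibitem[Abbasi-Yadkori et~al.(2016)]{ABGM}
Y.~Abbasi-Yadkori, P.~L. Bartlett, V.~Gabillon, and A.~Malek. Hit-and-Run for sampling and planning in non-convex spaces. arXiv:1610.08865, 2016.

\bibitem[Alberti et~al.(2019)]{ACM}
G.~Alberti, G.~Crippa, and A.~L. Mazzucato. Exponential self-similar mixing by incompressible flows. \emph{Journal of the AMS}, 32, 2019.

\bibitem[Andrieu et~al.(2022)]{ALPW}
C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Annals of Statistics}, 50, 2022.

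\bibitem[Andrieu and Power(2026)]{AP}
C.~Andrieu and S.~Power. A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. arXiv:2612.42881, 2026.

\bibitem[Bizeul et~al.(2026)]{BKL}
P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem[Bourgain(1986)]{Bourgain}
J.~Bourgain. A Szemer\'edi type theorem for sets of positive density in $\Real^k$. \emph{Israel Journal of Mathematics}, 54, 1986.

\bibitem[Chandrasekaran et~al.(2010)]{CDV}
K.~Chandrasekaran, D.~Dadush, and S.~Vempala. Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies. In \emph{SODA}, 2010. arXiv:0904.0583.

\bibitem[Diaconis et~al.(2011)]{DLM}
P.~Diaconis, G.~Lebeau, and L.~Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. \emph{Inventiones Mathematicae}, 185:239--281, 2011.

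\bibitem[Kook and Vempala(2026)]{KV}
Y.~Kook and S.~S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

\bibitem[Kook et~al.(2024)]{KVZ}
Y.~Kook, S.~S. Vempala, and M.~S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. arXiv:2405.01425, 2024.

\bibitem[Lee and Yue(2021)]{LY}
Y.~T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Mathematics of Operations Research}, 46, 2021.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem[Narayanan et~al.(2025)]{NRS}
H.~Narayanan, A.~Rajaraman, and P.~Srivastava. Sampling from convex sets with a cold start using multiscale decompositions. \emph{Probability Theory and Related Fields}, 191:1169--1232, 2025.

\bibitem[Nesterov(2004)]{Nesterov}
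Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Payne and Weinberger(1960)]{PW}
L.~E. Payne and H.~F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Archive for Rational Mechanics and Analysis}, 5, 1960.

\bibitem[R\"ockner and Wang(2001)]{RW}
M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{Journal of Functional Analysis}, 185, 2001.

\bibitem[Vempala and Wibisono(2026)]{VW}
S.~S. Vempala and A.~Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.

\bibitem[Watson(1944)]{Watson}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, second edition, 1944.

\bibitem[Zhang(2026)]{Zhang}
R.~Zhang. Hit-and-Run mixes as fast as the ball walk. arXiv:2608.13487, 2026.

\end{thebibliography}

\end{document}
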